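# The Value of One More Level: Exponential Height Separations for MAXQ Hierarchies in Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Task hierarchies can be nested to any height, but it has been unclear whether a tall hierarchy can do anything for exploration that a short one cannot. We answer this question for MAXQ hierarchies in deterministic episodic MDPs with horizon $H$. We first show that the planning envelopes of R-MAXQ determine, up to a factor $O(H)$, the number of episodes needed by any learner that is guaranteed to attain the recursively optimal return. Our main result gives, for every fixed $n$, a distribution over MDPs in which a hierarchy of height $n+1$ lets R-MAXQ learn an optimal policy in $O(H)$ episodes. Any hierarchy of height $n$ with polynomial branching, with high probability, either earns nothing or forces every such learner to waste $2^{\Omega(H^{1/n})}$ episodes. Finally, when states record histories, we relate height to adaptivity. A hierarchy of height $h$ can be simulated with $H^{h-1}$ rounds of exploration. Conversely, given $kL$ idle steps per episode and unrestricted branching, a hierarchy of height $k+2$ can simulate any deterministic learner that uses $L^k$ rounds.

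## 1. Introduction

A reinforcement learning (RL) agent in a large environment can try only a tiny fraction of the behaviors open to it. Hierarchical RL lets a designer say which ones are worth trying, by arranging the task into subtasks with goals of their own. This paper asks what is gained by nesting those subtasks deeply.

Two lines of work bear on the question. The first studies how hierarchy affects exploration. Jong and Stone (2008) combined R-MAX (Brafman & Tennenholtz, 2002) with MAXQ (Dietterich, 2000), and found that their algorithm, R-MAXQ, benefited from a hierarchy even without state abstraction. They traced the benefit to actions that the hierarchy ruled out. That particular saving needs no height, since a flat agent forbidden the same actions would enjoy it too.

The second line bounds sample complexity. Here height has appeared as a liability: the bound sketched for R-MAXQ grows exponentially with it. Jong and Stone observed that each subtask sees only a small *completion set* of states. They asked how such sets govern learning, and how they might guide the choice of a hierarchy.

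We address both questions for deterministic episodic MDPs. Small completion sets are what make learning cheap, and some can be obtained only by adding levels. For every $n$ we construct a domain in which an ordinary subgoal hierarchy of height $n+1$ is exponentially better than *every* hierarchy of height $n$ with polynomial branching. The competitor may use any subgoals, termination conditions and goal rewards, and any number of composite actions in total. To our knowledge, this is the first such separation between consecutive heights in hierarchical RL.

Section 2 defines the footprint of a hierarchy, which collects its planning envelopes. Section 3 shows that the footprint determines sample complexity. Section 4 proves the separation. Section 5 removes the limit on branching, at the price of a gap of two levels, and compares hierarchies with arbitrary learners. Section 6 discusses related work, and Section 7 concludes.

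## 2. Hierarchies of Envelopes

We use the formalism of Jong and Stone (2008), restricted to finite deterministic MDPs with a start state $s_0$, nonnegative rewards and no discounting. The state determines the time step, and an episode lasts at most $H$ steps. A *pair* is a state together with a primitive action available there.

A composite action $a$ has three components:

- a set $T^a$ of terminal states, which includes all states that end an episode;
- a goal reward $\tilde R^a:T^a\to[-G,G]$;
- for each $s\notin T^a$, a nonempty set $A^a(s)$ of children.

As in Dietterich (2000), the set of children may depend on the state. It may contain a composite action $c$ only if $s\notin T^c$. An action tests for termination when a child returns, and the episode stops when the root terminates.

Primitive actions have height 0, and a composite action has height one more than its tallest child. The *height* of a hierarchy is that of its root, so a flat agent with an arbitrary restriction on its actions has height 1. The *branching* is $b=\max_{a,s}|A^a(s)|$.

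A *call* $(a,s)$ invokes $a$ in state $s$. The *outcome* of a primitive call is the next state. For composite $a$, a *chain* is a sequence of calls $(c_1,y_1),\dots,(c_r,y_r)$ in which $y_1=s$, each $y_t\notin T^a$, each $c_t\in A^a(y_t)$, and $y_{t+1}$ is the outcome of $(c_t,y_t)$. Among the chains that end in $T^a$, the call executes one that maximizes reward plus goal reward, breaking ties by a fixed order on children. Its outcome is the end of that chain. These choices define the *recursively optimal policy*. The *return of the hierarchy* is the reward earned by the call $(\mathrm{root},s_0)$.

The *planning envelope* of a call consists of $s$ and the ends of all its chains. The latter states form its completion set. We define the **footprint** by $X(a,s)=\{(s,a)\}$ for primitive $a$, and otherwise by

$$X(a,s)=\bigcup\,\{X(c,y):(c,y)\text{ occurs in a chain of }(a,s)\}.$$

The footprint of the hierarchy is $X(\mathrm{root},s_0)$. It may be far smaller than the set of pairs the hierarchy permits, because a parent continues only from the outcomes its children choose.

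**Lemma 1.** *There is a deterministic procedure that, given a call $(a,s)$, queries the MDP at exactly the pairs in $X(a,s)$ and returns the execution of the call. If states are histories, it queries a pair only after querying the whole path from $s$ to that pair.*

*Proof.* Use induction on height. Visit the envelope in order of time, run the procedure for every child at each nonterminal state, and then maximize over chains. The execution of a call lies in its footprint, so the path to an envelope state has been queried before that state is visited. ∎

In particular, changing the MDP outside the footprint of a call changes neither its footprint nor its execution.

## 3. The Cost of Learning with a Hierarchy

Both bounds in this section rest on the fact that a large reward anywhere in the footprint attracts the whole call stack.

**Lemma 2.** *Suppose every trajectory of $M$ earns at most $\rho$. Form $M'$ by giving each pair in a set $K$ a reward greater than $\rho+2G$, and optionally letting that pair end the episode with goal reward 0. If $X_M(a,s)$ meets $K$, then the execution of $(a,s)$ in $M'$ contains a pair of $K$, and the first such pair lies in $X_M(a,s)$.*

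*Proof.* The primitive case is immediate, so we use induction on height. Some chain in $M$ leads to a call whose footprint meets $K$. Cut it at the first such call. The earlier calls are unchanged in $M'$, and the last executes a pair of $K$ by induction. Any completion of this chain has value greater than $\rho+G$. Chains that avoid $K$ have value at most $\rho+G$, so the optimal chain in $M'$ executes a pair of $K$.

Now consider the first call in the optimal chain whose footprint in $M$ meets $K$. The calls before it are unchanged and avoid $K$, so it also occurs in a chain of $M$. Applying the induction hypothesis to it completes the proof. ∎

Call a learner *sound* for a hierarchy if, in every MDP with returns at most $2G+3$, it has probability at least $1/2$ of eventually playing an episode that earns at least the return of the hierarchy. A sound learner may be randomized or model-free, and it need not obey the hierarchy while it learns.

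Recall that R-MAXQ with threshold $m=1$ plans recursively in a model where each untried pair pays $V^{\max}$ and ends the episode.

**Theorem 1.** *Let the hierarchy have a footprint of $W$ pairs in $M$, and let all returns be at most $\rho$.*

*(a) R-MAXQ with $m=1$ and $V^{\max}>\rho+2G$ follows the recursively optimal policy in all but at most $W$ episodes. In particular, it is sound when $V^{\max}>4G+3$.*

*(b) Suppose $\rho=1$, and let $K$ be any subset of the footprint. Every sound learner, run in $M$, tries at least $|K|/2$ pairs of $K$ in expectation. It therefore spends at least $W/(2H)$ episodes trying new pairs, in expectation.*

*Proof.* (a) Apply Lemma 2 to the set of untried pairs. The model does not change until one of them is executed. So each episode that begins with an untried pair in the footprint tries such a pair. Once none remains, Lemma 1 shows that the planned execution is recursively optimal.

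(b) For $p\in K$, let $M_p$ be $M$ with the reward of $p$ set to $2G+2$. By Lemma 2, the return of the hierarchy in $M_p$ is at least 2. Trajectories that avoid $p$ earn at most 1, so a sound learner tries $p$ in $M_p$ with probability at least $1/2$. Until it does so, $M_p$ and $M$ are indistinguishable, so the probability is the same in $M$. Sum over $p$. ∎

Part (b) uses soundness only on the MDPs $M_p$. It therefore holds for a learner that knows everything except the rewards at $K$, including any state abstraction that is valid for all these MDPs.

## 4. Analysis of Height

Theorem 1 reduces the comparison of hierarchies to the comparison of their footprints. We now give a domain in which each level matters.

### 4.1. The Job Domain

Fix $n\ge1$ and integers $L_1\ge\dots\ge L_n\ge2$. The primitive actions are `skip`, `enter` and `finish`. A job of level 0 consists of a single `finish`. A job of level $i\ge1$ consists of $L_i$ *slots* followed by `finish`. At each slot the agent either skips, or enters a job of level $i-1$ and moves on when that job is finished. An episode is one job of level $n$.

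Each `finish` reports success or failure, and the state lists all actions and reports so far. The longest execution of a level-$i$ job has length $H_i$, where $H_0=1$ and $H_i=1+L_i(1+H_{i-1})$. Hence $H=H_n$ lies between $2\prod_iL_i$ and $4\prod_iL_i$.

A *node* is a sequence of actions, and $y\preceq v$ means that $y$ is a prefix of $v$. All instances share the same tree of nodes, and we identify the pairs of an instance with the edges of this tree.

Every node $u$ at which the agent faces a slot carries an independent fair bit $z_u$. The job offered there is *required* if $z_u=1$, and the outermost job is always required. An execution of a job is *correct* if, at each of its slots, it skips when the offered job is not required, and otherwise enters that job and executes it correctly. A `finish` reports success exactly when its job is required and was executed correctly. Success of the outermost job pays 1, and all other rewards are 0. Each instance thus has exactly one rewarding trajectory.

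Entering a job needlessly produces a visible failure. Skipping a required job leaves no trace until the enclosing job ends. To avoid that mistake earlier, an agent must have looked down the other branch.

**Theorem 2.** *The job domain has the following properties.*

*(a) A hierarchy of height $n+1$ and branching 2 earns the reward in every instance, with a footprint of at most $3H/2$ pairs.*

*(b) For each $1\le h\le n$, a hierarchy of height $h$ and branching 2 earns the reward in every instance, with a footprint of at most $2H\cdot2^{L_h+\dots+L_n}$ pairs.*

*(c) Let $1\le h\le n$. Fix, before the bits are drawn, any hierarchy of height at most $h$ whose branching satisfies*

$$h\log_2(bH^3)\le L_h/12. \tag{1}$$

*The probability that it both earns the reward and has at most $2^{L_h/12}$ `finish` pairs in its footprint is at most $2^{-L_h/12}+(n-h)2^{-L_n}$.*

### 4.2. Upper Bounds

*Proof of (a).* For $0\le i<n$, let $\mathrm{TRY}(i,t)$ handle the $t$th slot of a job of level $i+1$. At the slot, its children are `skip` and `enter`. After `enter`, it calls $\mathrm{TRY}(i-1,1),\dots,\mathrm{TRY}(i-1,L_i)$ in turn (none if $i=0$), and then `finish`. It terminates on leaving the slot, with goal reward $0$ after a skip, $+1$ after a success and $-1$ after a failure. The root calls the actions $\mathrm{TRY}(n-1,t)$ in turn, and then `finish`.

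By induction on $i$, each TRY enters exactly when its job is required, and then executes the job correctly. So the root earns the reward. The footprint of $\mathrm{TRY}(i,t)$ has size $f_i$, where $f_0=3$ and $f_i=3+L_if_{i-1}$. This recurrence gives $f_i=3(H_i+1)/2$. The root's footprint has size $f_n-2<3H/2$. ∎

*Proof of (b).* Keep the actions $\mathrm{TRY}(i,t)$ with $i\le h-2$. The root calls them at their slots and uses primitive actions elsewhere. It terminates at any report of failure and has zero goal rewards. The rewarding trajectory is one of its chains, so it earns the reward.

Let $g_i$ bound the number of pairs used for one slot that offers a job of level $i$, starting with $g_{h-1}=f_{h-1}\ge3$. Each slot has at most two nonterminal continuations, a skip and a success. For $i\ge h$ we may therefore take

$$g_i=2+(2^{L_i}-1)g_{i-1}+2^{L_i}.$$

Then $g_i+1\le2^{L_i}(g_{i-1}+1)$. The footprint has size at most $g_n$, and $f_{h-1}+1\le2H$. ∎

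### 4.3. The Lower Bound

Identify a job with the node $v$ at which it starts. Its *inner bits* belong to the slots that can be met between $v$ and its `finish`, at any level of nesting. They determine its unique correct execution. We call the last edge of that execution the *key* $\kappa(v)$. The states at $v$ and at its prefixes do not depend on the inner bits.

We show that an action of height $j$ cannot cheaply reach the key of a job of level $j$. Fix $N\ge1$, and call a footprint *small* if it has at most $N$ `finish` edges. Define $p_0=0$ and

$$p_j=N2^{-L_j/4}+e^{-L_j/8}+bH^3p_{j-1}. \tag{2}$$

**Lemma 3.** *Let $1\le j\le n$. Let $v$ start a job of level $j$, let $y\preceq v$, and fix all bits except the inner bits of $v$. For any call $(a,y)$ of height at most $j$ in a hierarchy with branching $b$,*

$$\Pr[\kappa(v)\in X(a,y)\text{ and }X(a,y)\text{ is small}]\le p_j.$$

*Proof.* We use induction on $j$. A primitive call cannot contain the key, so assume that $a$ is composite. Write $L=L_j$.

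*Step 1: the free bits.* For a binary string $x$ of length at most $L$, define a node $v_x$ as follows. Starting from $v$, skip slot $t$ if $x_t=0$, and otherwise enter its job and execute that job correctly. These nodes are determined by the inner bits of the jobs offered in the slots of $v$.

In Steps 1–3 we condition on all bits except $z_w:=z_{v_w}$ for $|w|<L$. We call these the *free bits*; they remain independent and fair. For $|w|<L$, let $\kappa_w$ be the key of the job offered at $v_w$. For $|x|=L$, let $\varphi_x$ be the `finish` edge at $v_x$.

Define $x^*$ by $x^*_{t+1}=z_{x^*_1\cdots x^*_t}$. It is uniform on $\{0,1\}^L$, and $\kappa(v)=\varphi_{x^*}$. Call $x\in\{0,1\}^L$ *open* if $z_w=1$ whenever $w1$ is a prefix of $x$. Then $x^*$ is the lexicographically largest open string.

The free bits affect reports in only two ways. The report at $\kappa_w$ is determined by $z_w$. Any other report depends on them only through whether its edge lies at or beyond $\varphi_{x^*}$. Indeed, an incorrectly executed subjob fails regardless of the free bits, and enclosing jobs depend on them only through the correctness of the execution of $v$.

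*Step 2: what can be reached without help.* For a call made at node $y'$, say that $\kappa_w$ is *fresh* if $y'\preceq v_w$. A *route to $x$*, for $|x|=L$, is a list of calls $(c_1,y_1),\dots,(c_r,y_r)$ with $y=y_1\prec\dots\prec y_r\preceq v_x$.

We test a route by running the procedure of Lemma 1 on its calls in order, checking as we go that they form a chain of $(a,y)$. The test *accepts* as soon as a call is about to query $\varphi_x$. It *rejects* if a call is about to query a fresh key, if a check fails, or if the route is exhausted.

We claim that the verdict is the same for all values of the free bits under which $x$ is open. The test is deterministic, so it suffices to show that each report it reads is the same for all these values. It reads reports on the path to $v_x$ and on the edges that it queries. By Step 1, there are two cases to consider.

- *It reads the report at $\kappa_w$.* Either this edge is on the path to $v_x$, or it is queried from some $y_t$ and is not fresh. In the second case, $y_t$ lies inside the job offered at $v_w$. Either way $w1$ is a prefix of $x$, so $z_w=1$.

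- *A call at $y_t$ reads a report at or beyond some $\varphi_{x'}$.* By Lemma 1, that call has queried the whole path from $y_t$ through $\varphi_{x'}$. The test has not accepted, so $x'\ne x$. Let $w$ be the longest common prefix of $x$ and $x'$. Then $y_t\preceq v_w$. If $w1$ were a prefix of $x'$, the test would have stopped at the fresh key $\kappa_w$. Hence $x'<x\le x^*$, and the edge does not lie at or beyond $\varphi_{x^*}$.

This proves the claim. Let $S$ be the set of strings $x$ that have a route accepted when $x$ is open. Then $S$ does not depend on the free bits, and every open $x\in S$ has $\varphi_x\in X(a,y)$.

Conversely, suppose that $\varphi_{x^*}\in X(a,y)$. Some chain ends in a call whose footprint contains this edge, and that chain is a route to $x^*$. Its test either accepts or stops at a fresh key. So at least one of two events occurs:

- **(A)** $x^*\in S$.
- **(B)** Some call $(c,y')$ in a chain of $(a,y)$, with $y'\preceq v_{x^*}$, has a fresh key in its footprint.

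*Step 3: bounding (A).* For $x\in S$, let $E_x$ be the event that $x$ is open and that at most $N-1$ open members of $S$ are smaller than $x$. At most $N$ of these events hold at once, so $\sum_{x\in S}\Pr[E_x]\le N$. If (A) holds and the footprint is small, then $S$ has at most $N$ open members, so $E_{x^*}$ holds.

The event $E_x$ depends only on bits $z_w$ for which $w1$ is a prefix of some $x'\le x$. It is therefore independent of the bits $z_w$ for which $w0$ is a prefix of $x$. Given that $x$ is open, $x^*=x$ holds exactly when all of the latter bits are 0. Writing $\mathrm{zeros}(x)$ for the number of zeros in $x$, we obtain

$$\Pr[x^*=x\text{ and }E_x]=2^{-\mathrm{zeros}(x)}\Pr[E_x].$$

Strings with at least $L/4$ zeros thus contribute at most $N2^{-L/4}$ in total. By Hoeffding's inequality, $x^*$ has fewer than $L/4$ zeros with probability at most $e^{-L/8}$. These are the first two terms of (2).

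*Step 4: bounding (B).* We now drop the extra conditioning of Step 1. If $j=1$, then $c$ is primitive and its single edge cannot be a fresh key. So assume $j>1$.

By Lemma 1, we may take the key $\kappa_w$ in (B) to be the first fresh key on its path from $y'$. That path agrees with the correct execution in every slot decision made before $y'$. After $y'$ it skips every slot of $v$ until it reaches $v_w$. Hence

$$w=x^*_1\cdots x^*_s\,0^k\qquad\text{for some }s,k\ge0\text{ with }s+k<L.$$

There are at most $L^2\le H^2$ choices of $(s,k)$. Fix one. For any node $u$, the event $v_w=u$ depends only on bits at slots that precede $u$. Condition on this event and on all bits except the inner bits of the job offered at $u$.

There are at most $H$ nodes $y'\preceq u$, and their states are now fixed. At each of them, $a$ has at most $b$ children, all of height at most $j-1$. If $X(a,y)$ is small, so is the footprint of every call in its chains. By induction, each candidate call has a small footprint containing $\kappa_w$ with probability at most $p_{j-1}$. A union bound gives the last term of (2). ∎

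*Proof of Theorem 2(c).* Take $N=2^{L_h/12}$. For $j\le h$ we have $L_j\ge L_h$, so each of the first two terms of (2) is at most $2^{-L_h/6}$. Unrolling the recurrence and applying (1) gives

$$p_h\le4(bH^3)^{h-1}2^{-L_h/6}\le(bH^3)^h2^{-L_h/6}\le2^{-L_h/12}.$$

Starting from the outermost job, repeatedly descend into the first required job on the correct execution, until a job $v$ of level $h$ is reached. This fails with probability at most $\sum_{i>h}2^{-L_i}\le(n-h)2^{-L_n}$. Otherwise $v$ is determined by bits at slots that precede it.

If the hierarchy earns the reward, then its execution, and hence its footprint, contains $\kappa(v)$. Condition on $v$ and apply Lemma 3 to the root. ∎

### 4.4. Consequences

**Corollary 1.** *Let every $L_i$ equal $L$, so that $L=\Theta(H^{1/n})$, and suppose that $L\ge72n\log_2H$. With the hierarchy of Theorem 2(a), R-MAXQ is optimal in all but $3H/2$ episodes.*

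*Now fix any hierarchy of height at most $n$ and branching at most $2^{L/(24n)}$. With probability at least $1-2^{-L/12}$ over the instance, either its return is 0, or every sound learner plays at least $2^{L/12}/(2H)-1=2^{\Omega(L)}$ unrewarded episodes in expectation.*

*Proof.* The first claim follows from Theorems 1(a) and 2(a). For the second, condition (1) holds with $h=n$. Apply Theorem 2(c), and then Theorem 1(b) with $K$ the set of `finish` pairs in the footprint. At most $H$ of these pairs lie on the rewarding trajectory, and each other episode tries at most $H$ of them. ∎

For fixed $n$, the hypothesis holds for all large $L$. It also holds for $L=n^3$ and large $n$. So one more level can separate linear from superpolynomial cost even at heights of order $\log H/\log\log H$.

A single domain can also separate all heights up to $n+1$ at once. Fix $n$, take $L_i=L^{n+1-i}$, and let $L$ grow. Among hierarchies of polynomial branching that always earn the reward, the least worst-case footprint at height $h\le n$ is $2^{\Theta(L^{n+1-h})}$, by parts (b) and (c) of Theorem 2. At height $n+1$ it is $O(H)$.

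The case $h=1$ shows that a hierarchy is more than a constraint on behavior. Whether a hierarchy permits a history does not depend on the rest of the MDP, so the permitted histories define a hierarchy of height 1. A learner that seeks the best *permitted* policy, as hierarchical optimality demands, therefore faces the lower bound for height 1, however tall its hierarchy is. The savings from further levels come from recursive optimality.

## 5. Hierarchies versus Arbitrary Learners

We now allow any branching and ask what height provides in general. Throughout this section, states are histories of actions and observations from fixed finite alphabets. Rewards are a fixed function of the state reached, and returns lie in $[0,1]$.

A *staged learner* explores in rounds, which we call stages. In each stage it names a set of pairs, its *mask*. It is then shown the transitions of all pairs reachable from $s_0$ using only pairs in the mask. Its *cost* is the number of pairs shown, summed over stages. Its *score* is the largest reward of any history shown. An ordinary episode is a stage whose mask is a policy.

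To add a *preamble of length $\ell$* to an MDP, let the agent first take up to $\ell$ idle actions, `0` or `1`. The action `go` then starts the MDP. The idle string remains in the state but has no other effect.

**Theorem 3.** *(a) For every hierarchy of height $h$, there is a staged learner with at most $H^{h-1}$ stages that, in every MDP, is shown exactly the pairs in the hierarchy's footprint.*

*(b) Let $L\ge2$ and $k\ge1$, and take any deterministic staged learner with $R=L^k$ stages. There is a hierarchy of height $k+2$, acting with a preamble of length $kL$, whose return in every MDP is at least the learner's score. Its footprint has at most $Q+4R+H+1$ pairs, where $Q$ is the learner's cost in that MDP.*

*Proof.* (a) We show by induction that any collection of calls of height at most $j$, made at states already reached, can be resolved together in $H^{j-1}$ stages.

For $j=1$, let the mask contain the known paths to the calling states and every continuation that one of the calls permits. Since states are histories, a permitted continuation that occurs in the MDP lies in the footprint of its call.

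For $j>1$, go through the $H$ time steps in order. The envelope states at time $t$ are determined by child calls made at earlier times. Resolve all child calls at those states together, using $H^{j-2}$ stages.

(b) Let $D$ range over the finitely many transcripts that the learner can produce. Say that the MDP *agrees with $D$ at stage $r$* if the mask of that stage shows exactly what $D$ records.

For an interval $I$ of $L^j$ stages and an idle string $u$, we build an action $\mathrm{CHECK}(D,I,u)$ of height $j+1$. Called at $u$, its outcome is $u0$ if the MDP agrees with $D$ throughout $I$. Otherwise its outcome lies outside the preamble. Every CHECK has the child `0` at $u$, which leads to the terminal state $u0$ with goal reward 0. Its other option is as follows.

- If $I=\{r\}$, it takes `go` and then any actions in the mask of stage $r$ of $D$. It terminates with goal reward $+2$ on reaching a state that $D$ does not record for that stage. It terminates with goal reward $-2$ at a recorded state where the mask allows no action.

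- If $j\ge1$, split $I$ into $L$ equal consecutive blocks $I_1,\dots,I_L$. It takes `1` and then calls $\mathrm{CHECK}(D,I_t,u10^{t-1})$ for $t=1,\dots,L$. It terminates with goal reward $+2$ outside the preamble, and with goal reward $-2$ at $u10^L$.

By induction, this second option has value at least 2 if there is a disagreement, and at most $-1$ otherwise. So the outcome is as claimed.

Next, $\mathrm{RUN}(D)$ splits all $R$ stages into $L$ blocks and calls $\mathrm{CHECK}(D,I_t,0^{t-1})$ for $t=1,\dots,L$. It terminates if a check leaves the preamble. On reaching $0^L$, it takes `go` and replays the best history in $D$. Finally, the root calls one action $\mathrm{RUN}(D)$ and terminates with goal reward 0. The height is $k+2$, and idle strings have length at most $kL$. The true transcript passes all its checks, so the return is at least the learner's score.

Stage $r$ of $D$ is checked only if the MDP agrees with $D$ at all earlier stages. The learner is deterministic, so the mask checked is then the one it really uses at stage $r$. That check occurs at an idle string that depends only on $r$. All these checks therefore use at most $Q$ pairs outside the preamble. There are at most $2R$ positions for a CHECK, each using two preamble pairs. Only the true transcript reaches the replay, which uses at most $H+1$ more pairs. ∎

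Take $L=2$, and suppose any deterministic algorithm finds a good trajectory within $E\ge2$ episodes. Given a preamble of length $O(\log E)$, some hierarchy of height $\lceil\log_2E\rceil+2$ lets R-MAXQ do as well after $O(EH)$ episodes. This hierarchy may be enormous, so the statement concerns data rather than computation.

Theorem 3 also gives a separation that places no limit on branching.

**Corollary 2.** *For every fixed $h\ge1$, there are distributions over MDPs of arbitrarily large horizon $H$ with the following properties. A hierarchy of height $h+2$ always earns the optimal return 1, with footprint $O(H^{h+1})$. Every hierarchy of height at most $h$, with probability $1-2^{-\Omega(H)}$, either earns nothing or has footprint $2^{\Omega(H)}$.*

*Proof.* Let $L$ be a large power of two, and let $R=L^h$. Set $\sigma_1=0^L$, and draw $\sigma_2,\dots,\sigma_R$ independently and uniformly from $\{0,1\}^L$.

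After a preamble of length $hL$, the agent submits an index $r$ and a string $\sigma$, one bit per step. It observes nothing until the last step. If $\sigma=\sigma_r$, that step reveals $\sigma_{r+1}$ when $r<R$, and pays 1 when $r=R$. The horizon satisfies $L\le H\le(2h+2)L$. A learner with $R$ one-episode stages finds the reward, so Theorem 3(b) gives the tall hierarchy.

By Theorem 3(a), a hierarchy of height at most $h$ yields a learner with at most $H^{h-1}<R$ stages. If it finds the reward, then for some $r\ge2$ it submits $(r,\sigma_r)$ without having submitted $(r-1,\sigma_{r-1})$ in an earlier stage.

Fix $r$ and all the other strings. Consider the run in which every submission with index $r-1$ or $r$ is rejected. This run is independent of $\sigma_r$, and it makes the same submissions as the real run through the first stage in which $(r,\sigma_r)$ is submitted. If the footprint has at most $N$ pairs, then $\sigma_r$ must be among the first $N$ distinct strings that this run submits with index $r$. That has probability at most $N2^{-L}$. Take $N=2^{L/2}$ and sum over $r$. ∎

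## 6. Related Work

The closest work is that of Jong and Stone (2008), from which we take R-MAXQ, planning envelopes and completion sets. Diuk et al. (2006) gave a polynomial bound for model-based MAXQ in deterministic domains with explicit state abstraction. The proof of Theorem 1(a) follows the usual counting argument for R-MAX. Part (b) adapts the change-of-instance argument of Lai and Robbins (1985).

Other analyses bound the cost of learning with given options or a two-level decomposition (Fruit & Lazaric, 2017; Wen et al., 2020; Robert et al., 2023; Drappo et al., 2024; Jonsson et al., 2026). Chua et al. (2021) give guarantees for recovering and exploiting a hierarchy in meta-learning. These results compare hierarchical with flat learning, and do not bound the best hierarchy of a given height.

In classical planning, suitable abstraction hierarchies reduce exponential search to linear search (Korf, 1987; Knoblock, 1991), subject to conditions such as downward refinement (Bacchus & Yang, 1994). Saxe et al. (2017) show a computational advantage of deep hierarchies in multitask problems. These are upper bounds for particular constructions. Theorem 2(c) is a lower bound over all shorter hierarchies of bounded branching, in the spirit of depth hierarchy theorems for circuits (Håstad, 1986). The domain in Corollary 2 is a standard pointer-chasing construction (compare Nisan & Wigderson, 1993).

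Empirically, Jong et al. (2008) and Nachum et al. (2019) examined why temporal abstraction helps, and Riemer et al. (2018) reported gains from using more than two levels.

## 7. Conclusions

In deterministic episodic MDPs, the completion sets of a hierarchy determine the cost of sound learning up to a factor $O(H)$. Each level lets an agent compare alternatives and discard the losers before they multiply. In the job domain, no shorter hierarchy of polynomial branching can do the same, whatever its subgoals.

These results have limits. The lower bounds on episodes apply to sound learners, since an algorithm built for the job domain alone would need no hierarchy. The domains are constructed for the proofs, and our hierarchies have no memory beyond the state and the call stack. Without a bound on branching, we separate heights $h$ and $h+2$ but not consecutive heights. Finally, although deterministic examples suffice to show that height matters, we have not extended the characterization in Theorem 1 to stochastic dynamics.
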